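# Hermitian versus unstructured distance to pencils of bounded rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the distance $\delta_r$ from a complex Hermitian $n\times n$ pencil to the pencils of rank at most $r$ with its distance $\delta_r^H$ to the Hermitian ones. Let $2\le r<n$ and let $\mathcal H_0$ be a Hermitian pencil of rank at most $r$. We prove that $\delta_r^H/\delta_r$ is bounded near $\mathcal H_0$ if and only if all generic Hermitian bundles whose closures contain $\mathcal H_0$ have the same dimension. Equivalently, $\mathcal H_0$ has rank $r$ and each of its real or infinite eigenvalues is semisimple with a single sign. Near any other $\mathcal H_0$, a bound $\delta_r^H\le C\delta_r^\alpha$ requires $\alpha\le2/3$. When $\mathcal H_0$ has rank $r$, we read off an integer $m$ from its sign characteristic, prove that $\alpha\le m/(2m-1)$, and show that this exponent is attained for $m\le3$. This classifies the pencils of rank $r$ with optimal exponent $1$, $2/3$ or $3/5$.

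## 1. Introduction

A Hermitian matrix always has a best approximation of rank at most $r$ that is Hermitian. We ask how much of this survives for pencils: *if a small arbitrary perturbation lowers the rank of a Hermitian pencil to $r$, does a Hermitian perturbation of comparable size do the same?* The answer determines whether a rank decision made by a method that ignores the structure is also valid within the structure.

The closest earlier work that we know is the following.

- The distance to singularity (the case $r=n-1$) was studied in [2], and for low rank perturbations in [9]. See [11] for a survey.
- Structured and unstructured distances are compared for dissipative Hamiltonian pencils in [10]. For that structure, singularity means that the coefficients have a common null vector.
- Prajapati and Sharma [12, Th. 3.4] proved that the distance from a Hermitian pencil to the pencils with a common null vector is the same with or without structure, when the coefficients are measured in the spectral norm. For the structured distance to singularity they give lower bounds.
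- Algorithms for approximation with bounded rank, unstructured and skew-symmetric, are developed in [3, 5].
- De Terán, Dmytryshyn and Dopico [4] described the Hermitian pencils of rank at most $r$ as a union of closures of generic bundles. These bundles come in $\lfloor r/2\rfloor+1$ different dimensions.

We show that this last phenomenon decides the question. Our results are as follows.

- For $r\ge2$, the two distances fail to be comparable exactly where the closures of generic bundles of different dimensions meet. These pencils can be recognized from the rank and the sign characteristic (Theorem 5.1).
- At a pencil of rank $r$, the best local exponent in $\delta_r^H\le C\delta_r^\alpha$ is at most $m/(2m-1)$, with $m$ defined in (2.1). Equality holds for $m\le3$ (Theorem 4.1).
- For $r=2$, the exponent $2/3$ holds globally (Proposition 5.2). For $r=5$, there is a $6\times6$ pencil of rank $4$ at which the exponent is at most $1/2$ (Example 2).

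We do not determine the exact exponent when $m\ge4$, nor at pencils of rank less than $r$ when $r\ge3$.

Eigenvalues with a single sign are familiar from Krein's stability theory, where they are the ones that stay real under Hermitian perturbations [6]. Our proofs borrow two other classical ideas. One is Wilkinson's observation that an ill-conditioned eigenvalue signals a nearby multiple one [13]. The other is Krein's fixed point construction of nonpositive eigenvectors [7].

Section 2 fixes the notation. Section 3 reduces the problem to one real eigenvalue at a time and contains the estimates. The main theorems are proved in Sections 4 and 5. Section 6 gives two explicit examples, and Section 7 concludes.

## 2. Basic definitions and notation

For a complex pencil $\mathcal P=A+\lambda B$ we set $\mathcal P^*=A^*+\lambda B^*$ and $\|\mathcal P\|^2=\|A\|_F^2+\|B\|_F^2$. Its rank is taken over $\mathbb C(\lambda)$. Throughout, $1\le r<n$ and $k=n-r$.

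The set of $n\times n$ pencils of rank at most $r$ is $\mathrm{PENCIL}(r)$, and $\mathrm{PENCIL}^H(r)$ is its Hermitian part. For a Hermitian pencil $\mathcal H$, let
$$\delta_r(\mathcal H)=\operatorname{dist}(\mathcal H,\mathrm{PENCIL}(r)),\qquad \delta_r^H(\mathcal H)=\operatorname{dist}(\mathcal H,\mathrm{PENCIL}^H(r)).$$
Clearly $\delta_r\le\delta_r^H$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $n$ and on the pencil near which we work.

An exponent $\alpha\in(0,1]$ is *admissible* at $\mathcal H_0\in\mathrm{PENCIL}^H(r)$ if $\delta_r^H(\mathcal H)\lesssim\delta_r(\mathcal H)^\alpha$ for all Hermitian $\mathcal H$ near $\mathcal H_0$. Some exponent is admissible, by the Łojasiewicz inequality [1]. We write $\alpha(\mathcal H_0)$ for the supremum of the admissible exponents. An exponent that is admissible at $\mathcal H_0$ is also admissible at all nearby points of $\mathrm{PENCIL}^H(r)$.

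We use the following blocks.

- $\mathcal L_e$ is the $e\times(e+1)$ pencil with $\lambda$ in the positions $(i,i)$ and $1$ in the positions $(i,i+1)$.
- $\mathcal M_e=\left[\begin{smallmatrix}0&\mathcal L_e^\top\\ \mathcal L_e&0\end{smallmatrix}\right]$. In particular, $\mathcal M_0$ is the $1\times1$ zero pencil.
- $\mathcal J_l(a)$ is the $l\times l$ pencil with $\lambda-a$ where $i+j=l+1$ and $1$ where $i+j=l$. In $\mathcal J_l(\infty)$ these entries are $1$ and $\lambda$, respectively.
- $\mathcal J_l(\mu,\bar\mu)=\left[\begin{smallmatrix}0&\mathcal J_l(\bar\mu)\\ \mathcal J_l(\mu)&0\end{smallmatrix}\right]$, with $\operatorname{im}\mu>0$.

Congruence always means $*$-congruence.

**Theorem 2.1** ([8, Th. 6.1]). *Every Hermitian pencil is congruent to a direct sum of blocks $\mathcal M_e$, $\mathcal J_l(\mu,\bar\mu)$ and $\sigma\mathcal J_l(a)$, with $a\in\mathbb R\cup\{\infty\}$ and $\sigma=\pm1$. The sum is unique up to order.*

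The signs $\sigma$ form the sign characteristic. We call all eigenvalues in $\mathbb R\cup\{\infty\}$ *real*. For a real eigenvalue $a$ of $\mathcal H_0$, let $s_a$ be its algebraic multiplicity, and let $\nu_a$ be the absolute value of the sum of the signs of its blocks of odd size. Define
$$m_a=s_a-\max\{\nu_a-1,0\},\qquad m(\mathcal H_0)=\max_a m_a,\tag{2.1}$$
with $m(\mathcal H_0)=1$ if there are no real eigenvalues.

For finite $a$, the leading coefficient of the sum of the blocks at $a$ has $(s_a+\nu_a)/2$ eigenvalues of one sign and $(s_a-\nu_a)/2$ of the other. Hence:

- $m_a=1$ if and only if all blocks at $a$ have size one and the same sign. We then call $a$ *definite*.
- $m_a=2$ if and only if this inertia is $(1,1)$.
- $m_a=3$ if and only if it is $(s_a-1,1)$ or $(1,s_a-1)$, with $s_a\ge3$.

Admissibility is invariant under congruence and under the *rotations*
$$(A,B)\mapsto(A\cos\varphi+B\sin\varphi,\ B\cos\varphi-A\sin\varphi).$$
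A rotation moves the eigenvalues by a real Möbius map and preserves $s_a$. It also preserves $\nu_a$, since $2\nu_a$ is the size of the jump of the signature of $A\cos\psi+B\sin\psi$ at $\tan\psi=a$. So we may assume that $\infty$ is not an eigenvalue whenever convenient.

For $0\le d\le\lfloor r/2\rfloor$ and $0\le c\le r-2d$, let $\mathcal K_{c,d}$ be a direct sum of

- $k$ blocks $\mathcal M_e$ whose indices add up to $d$ and differ by at most one, and
- $r-2d$ blocks $\pm(\lambda-a_i)$, with distinct $a_i\in\mathbb R$, exactly $c$ of which have the sign $+$.

The *generic bundle* $\mathcal B^H(\mathcal K_{c,d})$ consists of all pencils congruent to such a sum.

**Theorem 2.2** ([4, Th. 5.1, Th. 6.3, Prop. 3.5(c)]).

(a) *$\mathrm{PENCIL}^H(r)$ is the union of the closures of the bundles $\mathcal B^H(\mathcal K_{c,d})$.*

(b) *The real codimension of $\mathcal B^H(\mathcal K_{c,d})$ among Hermitian pencils is $2(n-d)(n-r)$.*

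(c) *$\mathcal J_1(\mu,\bar\mu)\oplus\mathcal M_e$ is a limit of pencils congruent to $\mathcal M_{e+1}$.*

We group the bundles by dimension, and write $\mathfrak K_d=\bigcup_c\overline{\mathcal B^H(\mathcal K_{c,d})}$.

## 3. Some technical results

Let $\mathcal R$ be an $s\times s$ pencil with invertible leading coefficient, and let $b\in\mathbb C^{s\times k}$, $b'\in\mathbb C^{k\times s}$. We call the triple $(\mathcal R,b,b')$ *null* if $b'\mathcal R(\lambda)^{-1}b\equiv0$, and *Hermitian* if $\mathcal R=\mathcal R^*$ and $b'=b^*$.

For Hermitian $\mathcal R$, let $\varepsilon(\mathcal R,b)$ be the Frobenius distance from $(\mathcal R,b,b^*)$ to the null triples, and let $\varepsilon^H(\mathcal R,b)$ be its distance to the Hermitian null triples. Both are at most $\sqrt2\|b\|_F$. In particular, both are attained when $b$ is small.

**Lemma 3.1.** *Let $(\mathcal R,b,b^*)$ be a Hermitian null triple. If the leading coefficient $J$ of $\mathcal R$ is definite, or if $\mathcal R$ has $s$ distinct real eigenvalues, then $b=0$.*

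*Proof.* In the first case, expansion at infinity gives $b^*J^{-1}b=0$. In the second case, we may assume $\mathcal R=\operatorname{diag}(\sigma_i(\lambda-a_i))$. The residue of $b^*\mathcal R^{-1}b$ at $a_i$ is then $\sigma_ib_i^*b_i$, where $b_i$ is the $i$th row of $b$. ∎

The next lemma shows that minimal indices and non-real eigenvalues do not affect the exponent.

**Lemma 3.2** (Localization). *Let $\mathcal H_0$ be Hermitian, of rank $r$, and without infinite eigenvalue. Let $a_1,\dots,a_p$ be its distinct real eigenvalues, and let $\mathcal R_j^0$ be the sum of its canonical blocks at $a_j$.*

(a) *An exponent $\alpha$ is admissible at $\mathcal H_0$ if and only if, for every $j$, we have $\varepsilon^H(\mathcal R,b)\lesssim\varepsilon(\mathcal R,b)^\alpha$ near $(\mathcal R_j^0,0)$.*

(b) *If all $a_j$ are definite, then all pencils of $\mathrm{PENCIL}^H(r)$ near $\mathcal H_0$ have the same number of real eigenvalues, counted with multiplicity.*

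*Proof.* Call a pencil *split* if it has the form
$$\begin{bmatrix}\mathcal R&b\\ b'&\mathcal C\end{bmatrix},\qquad \mathcal R=\operatorname{diag}\left(\mathcal R_1,\dots,\mathcal R_p,\begin{bmatrix}0&\mathcal S'\\ \mathcal S&0\end{bmatrix}\right),$$
where $\mathcal R$ is $r\times r$ and $b,b'$ are constant. The block sizes are fixed in Step 1. Let $b_1,\dots,b_p,f,g$ be the block rows of $b$, and $b_1',\dots,b_p',f',g'$ the block columns of $b'$.

*Step 1: $\mathcal H_0$ is congruent to a split pencil.* For a block $\mathcal M_e$, choose $u\in\mathbb C^{e+1}$ with
$$u^\top(1,-\lambda,\dots,(-\lambda)^e)^\top=(\lambda-\mathrm i)^e.$$
The restriction $\widehat{\mathcal L}$ of $\mathcal L_e$ to $\ker u^\top$ is square, and its determinant is a nonzero multiple of $(\lambda-\mathrm i)^e$. Thus, after a congruence, deleting one row and the same column of $\mathcal M_e$ leaves $\left[\begin{smallmatrix}0&\widehat{\mathcal L}^*\\ \widehat{\mathcal L}&0\end{smallmatrix}\right]$.

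Do this for each of the $k$ singular blocks, and move the deleted rows and columns to the end. The leading coefficient of the resulting $r\times r$ block is invertible, so block elimination makes the border constant. We may therefore assume that $\mathcal H_0$ is split, with $\mathcal R_j=\mathcal R_j^0$, with $b_j=0$, and with all eigenvalues of $\mathcal S$ in the upper half-plane.

*Step 2: a retraction onto the split pencils.* Let $\mathcal P$ be any pencil near $\mathcal H_0$, with leading $r\times r$ block $\mathcal R=A+\lambda J$. Block elimination with $J$ makes both borders constant and leaves $\mathcal R$ unchanged.

The eigenvalues of $\mathcal R$ fall into $p+2$ groups: one near each $a_j$, and two near the non-real eigenvalues of the leading block of $\mathcal H_0$, one in each half-plane. Let $\Pi_l$ and $\Pi_l'$ be the corresponding spectral projectors of $-J^{-1}A$ and $-AJ^{-1}$, so that $\Pi'_l\mathcal R=\mathcal R\Pi_l$. Put
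$$Q=\sum_l\Pi_l(\mathcal P)\Pi_l(\mathcal H_0),\qquad Q'=\sum_l\Pi'_l(\mathcal H_0)\Pi'_l(\mathcal P).$$
Then
$$Q'\mathcal RQ=\sum_l\Pi_l'(\mathcal H_0)\,\mathcal R\,\Pi_l(\mathcal P)\Pi_l(\mathcal H_0)$$
has the required block pattern. If $\mathcal P$ is Hermitian, then $\Pi'_l$ is the adjoint of the projector $\Pi$ of the conjugate group, and so $Q'=Q^*$.

We have obtained a smooth map $\Psi$ from a neighborhood of $\mathcal H_0$ to the split pencils. It fixes split pencils and acts by a strict equivalence close to the identity. On Hermitian pencils this equivalence is a congruence.

Applying $\Psi$ to $\mathcal H$ changes both distances by bounded factors, so it suffices to consider split $\mathcal H$. Since $\Psi$ is Lipschitz and preserves rank, applying it to the nearest points shows that both distances can also be computed within the split pencils, up to bounded factors.

*Step 3: decoupling.* A split pencil near $\mathcal H_0$ has rank at most $r$ if and only if its Schur complement vanishes:
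$$\mathcal C-\sum_jb_j'\mathcal R_j^{-1}b_j-f'\mathcal S^{-1}g-g'\mathcal S'^{-1}f\equiv0.$$
The first term is a polynomial. The others are strictly proper and have disjoint sets of poles. So each term must vanish separately, and the terms involve disjoint sets of entries.

For Hermitian $\mathcal H$, the triples $(\mathcal S,g,f')$ and $(\mathcal S',f,g')$ are adjoint to each other, so their nearest null triples can be chosen adjoint as well. Therefore
$$\delta_r(\mathcal H)\asymp\gamma+\sum_j\varepsilon(\mathcal R_j,b_j),\qquad \delta_r^H(\mathcal H)\asymp\gamma+\sum_j\varepsilon^H(\mathcal R_j,b_j).$$
In both formulas $\gamma$ is $\|\mathcal C\|$ plus the distance from $(\mathcal S,g,f')$ to the null triples. This proves sufficiency in (a). For necessity, vary only $(\mathcal R_j,b_j)$.

For (b), we may again assume that the pencil is split. Lemma 3.1 gives $b_j=0$. So the $\mathcal R_j$ are direct summands, and their eigenvalues are real because their leading coefficients are definite. The remaining summand has no real eigenvalues: its rank equals the size of $\left[\begin{smallmatrix}0&\mathcal S^*\\ \mathcal S&0\end{smallmatrix}\right]$, which is invertible on $\mathbb R\cup\{\infty\}$. ∎

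The integer $m_a$ enters through the following lemma.

**Lemma 3.3.** *Let $\mathcal H_0\in\mathrm{PENCIL}^H(r)$.*

(a) *Suppose that $\mathcal H_0$ has rank $r$ and a real eigenvalue $a$. Then it is a limit of Hermitian pencils of rank $r$, without infinite eigenvalue, in which some real eigenvalue has exactly one block, of size $m_a$.*

(b) *If $r\ge2$ and $\operatorname{rank}\mathcal H_0<r$, then $\mathcal H_0$ is a limit of Hermitian pencils of rank $r$ with a real eigenvalue that is not definite.*

*Proof.* (a) We may assume that $a$ is finite. An infinite eigenvalue of the approximating pencils can be removed at the end by a small rotation. Let $A+(\lambda-a)J$ be the sum of the blocks at $a$, and write $s=s_a$, $\nu=\nu_a$, $m=m_a$.

Give the $i$th basis vector of a block of size $l$ the weight $i-(l+1)/2$. Then $J$ only couples weights with sum $0$, and $A$ only couples weights with sum $-1$. With respect to $J$, the space of weight zero splits into hyperbolic planes and a definite part of dimension $\nu$. Ordering by weight gives a basis
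$$e_{-w},\dots,e_{-1},\ f_1,\dots,f_\nu,\ e_1,\dots,e_w,\qquad 2w+\nu=s.$$
In this basis the only nonzero entries of $J$ are $e_{-i}^*Je_i=1$ and $f_j^*Jf_j=\sigma$, for a fixed sign $\sigma$. Moreover,
$$e_i^*Ae_j=0\ \ (i+j\ge0),\qquad f_j^*Af_l=0,\qquad f_j^*Ae_i=0\ \ (i>0).$$

Let $g_1,\dots,g_m$ be this list with $f_2,\dots,f_\nu$ omitted. Let $E$ have ones in the positions $(g_i,g_j)$ with $i+j=m$ and $(f_j,f_j)$ with $j\ge2$, and zeros elsewhere. The pencil $A+tE+(\lambda-a)J$ is block anti-triangular, with determinant
$$\pm(\lambda-a)^m\big(\sigma(\lambda-a)+t\big)^{s-m}.$$
The minor of $A+tE$ obtained by deleting the row and column of $g_m$ is a polynomial in $t$ with leading coefficient $\pm1$. So, for small real $t\ne0$, the eigenvalue $a$ has algebraic multiplicity $m$ and geometric multiplicity one.

(b) By Theorem 2.2(a) for rank $r-1$, it suffices to treat a pencil $\mathcal K_{c,d}$ of rank $r-1$.

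If it has a block $\mathcal M_e$ with $e\ge1$, add a small $t>0$ to the $(1,1)$ entry of that block, as in [4, Lemma 3.6]. The new block has determinant $\pm t$ and a leading coefficient of rank $2e$. So it consists of one block of size $2e+1$ at infinity.

Otherwise $d=0$, and there is a block $\sigma(\lambda-a)$ because $r-1\ge1$. Replace one block $\mathcal M_0$ by $-t\sigma(\lambda-a)$. ∎

Next we show that a real Jordan block forces a loss in the exponent. Let $F$ be the $m\times m$ reversal matrix and $N$ the lower shift. For real $t$ set
$$\mathcal R_t=F\big((\lambda-a)I+N+tN^\top\big).\tag{3.1}$$
This pencil is real symmetric, and $\mathcal R_0=\mathcal J_m(a)$. For $t\neq0$, the matrix $N+tN^\top$ is diagonally similar to $\sqrt t\,(N+N^\top)$. So the eigenvalues of $\mathcal R_t$ are
$$a-2\sqrt t\cos\frac{\pi j}{m+1},\qquad j=1,\dots,m.$$
They are simple. All of them are real if $t>0$, and they include $\lfloor m/2\rfloor$ non-real pairs if $t<0$.

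**Proposition 3.4.** *If $\varepsilon^H\lesssim\varepsilon^\alpha$ near $(\pm\mathcal J_m(a),0)$, with $a\in\mathbb R$, then $\alpha\le m/(2m-1)$.*

*Proof.* The sign is irrelevant. Let $t=\tau^2$, with $\tau>0$ small. Fix a real eigenvector $\xi$ of $N+N^\top$; its last entry is nonzero. The vector $x$ with entries $x_i=\tau^{m-i}\xi_i$ satisfies $\mathcal R_t(\lambda)x=(\lambda-\mu)Fx$ for an eigenvalue $\mu$. Also,
$$\|x\|\asymp1,\qquad x^\top Fx=\tau^{m-1}\xi^\top F\xi .$$

Let $b$ have first column $\tau^mFx$ and all other columns zero. The columns of $\mathcal R_t^{-1}b$ are multiples of $x$. Replacing $b^*$ by $b^*(I-xx^\top/\|x\|^2)$ therefore gives a null triple, so
$$\varepsilon(\mathcal R_t,b)\lesssim\tau^{2m-1}.$$

On the other hand, $\det\mathcal R_t(a+\tau z)=\tau^m\chi(z)$ for a fixed polynomial $\chi$ with $m$ simple real roots. A Hermitian perturbation of size $\eta\le1$ keeps the determinant real on $\mathbb R$ and changes it by $O(\eta)$ on bounded sets. So, for a small constant $c>0$ and $\eta\le c\tau^m$, the perturbed determinant still changes sign $m$ times.

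By Lemma 3.1, a Hermitian null triple within distance $c\tau^m$ must have zero border. Since $\|b\|_F\asymp\tau^m$, we get $\varepsilon^H(\mathcal R_t,b)\gtrsim\tau^m$. Now let $\tau\to0$. ∎

The last technical result provides the matching upper estimates.

**Proposition 3.5.** *Let $\mathcal R^0$ be a Hermitian $s\times s$ pencil whose leading coefficient is invertible and has $q$ negative eigenvalues. Near $(\mathcal R^0,0)$ we have:*

(a) *$\varepsilon^H\lesssim\varepsilon$ if $q=0$;*

(b) *$\varepsilon^H\lesssim\varepsilon^{2/3}$ if $q=1$ and $s=2$;*

(c) *$\varepsilon^H\lesssim\varepsilon^{3/5}$ if $q=1$.*

*Proof.* Write $\mathcal R=A+\lambda J$ and $\varepsilon=\varepsilon(\mathcal R,b)$. After a congruence that is bounded and has bounded inverse, $J=I$ or $J=\operatorname{diag}(I_{s-1},-1)$. We call a vector $z$ positive, neutral or negative according to the sign of $z^*Jz$.

*Step 1: two almost invariant subspaces.* Let $(\widetilde A+\lambda\widetilde J,\widetilde b,\widetilde b')$ be a nearest null triple, and put $Y=\widetilde J^{-1}\widetilde b$. Let $V$ be the smallest $\widetilde J^{-1}\widetilde A$-invariant subspace containing the columns of $Y$, and let $W=(JV)^\perp$.

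Expansion at infinity gives $\widetilde b'V=0$, and by construction $\widetilde AV\subseteq\widetilde JV$. Hence, for unit vectors $v\in V$ and $w\in W$,
$$b=JY+O(\varepsilon),\qquad v^*JY=O(\varepsilon),\qquad w^*Av=O(\varepsilon).\tag{3.2}$$
If $JV=V$, then (3.2) gives $b=O(\varepsilon)$, and we simply replace $b$ by zero. This proves (a).

From now on $q=1$ and $JV\ne V$. Let $e_s$ be the last coordinate vector, $E_+=e_s^\perp$, and $V_1=V\cap E_+$. The line $V\ominus V_1$ is spanned by $x_1f+x_2e_s$, where $x_1,x_2>0$ and $f\in E_+\ominus V_1$ is a unit vector. Put
$$e=\frac{f+e_s}{\sqrt2},\qquad u=\frac{f-e_s}{\sqrt2},\qquad W_1=E_+\ominus(V_1\oplus\mathbb Cf).$$
Then $Je=u$ and $Ju=e$. For some $\theta\in(-1,1)$,
$$V=V_1\oplus\mathbb C(e-\theta u),\qquad W=W_1\oplus\mathbb C(e+\theta u).$$

Write $Y=(e-\theta u)y^*+Y_1$, with the columns of $Y_1$ in $V_1$. The second relation in (3.2) gives $Y_1=O(\varepsilon)$ and $\theta y=O(\varepsilon)$. Thus
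$$b=Je\,y^*+O(\varepsilon),\qquad |\theta|\,\|y\|\lesssim\varepsilon.\tag{3.3}$$
Below we only use (3.3) and the last relation in (3.2), which is symmetric in $V$ and $W$. Exchanging these subspaces if necessary, we assume $\theta\ge0$.

In an orthonormal basis adapted to $\mathbb Ce\oplus\mathbb Cu\oplus(V_1\oplus W_1)$, write
$$J=\begin{bmatrix}0&1&0\\1&0&0\\0&0&I\end{bmatrix},\qquad A=\begin{bmatrix}\omega&\beta&g^*\\ \bar\beta&\gamma&h^*\\ g&h&D\end{bmatrix}.$$
By (3.2), the number $\kappa=(e+\theta u)^*A(e-\theta u)$ is $O(\varepsilon)$. Its real and imaginary parts give
$$\omega=O(\varepsilon+\theta^2),\qquad \theta(\beta-\bar\beta)=O(\varepsilon).\tag{3.4}$$
The other entries of $W^*AV$ are $O(\varepsilon)$ too. After a Hermitian change of $g$ and $D$ of size $O(\varepsilon)$, we may therefore assume that, with respect to $V_1\oplus W_1$,
$$g_1=-\theta h_1,\qquad g_2=\theta h_2,\qquad D=\operatorname{diag}(D_1,D_2).\tag{3.5}$$

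*Step 2: neutral eigenvectors give Hermitian null triples.* Let $z$ be a neutral vector with first coordinate $1$, and let $\mu\in\mathbb C$. Since $z^*\mathcal R(\mu)z=z^*Az$ is real, there is a Hermitian matrix $\Delta$ with $\Delta z=-\mathcal R(\mu)z$ and $\|\Delta\|_F\lesssim\|\mathcal R(\mu)z\|$. Then $(\mathcal R+\Delta)^{-1}Jz=z/(\lambda-\mu)$. So the Hermitian triple with pencil $\mathcal R+\Delta$ and border $Jzy^*$ is null. By (3.3),
$$\varepsilon^H\lesssim\varepsilon+\|\mathcal R(\mu)z\|+\|z-e\|\,\|y\|.\tag{3.6}$$

For $z=e$ and $\mu=-\bar\beta$, the residual $\mathcal R(\mu)z$ is $(\omega,0,g)$. Alternatively, we can replace $b$ by zero. These two choices give
$$\varepsilon^H\lesssim\varepsilon+\min\{\|y\|,\theta\}.\tag{3.7}$$
If $s=2$, then $g$ is absent, and $\theta$ can be replaced by $\theta^2$ in (3.7). Since $\min\{\|y\|,\theta^2\}\le(\theta\|y\|)^{2/3}$, this proves (b).

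*Step 3: a better neutral vector.* We claim that
$$\varepsilon^H\lesssim\varepsilon+\theta^{3/2}+\theta^{1/2}\|y\|.\tag{3.8}$$
By (3.7) we may assume $\theta>0$. Let $T=-JA$, so that $\mathcal R(\mu)=J(\mu I-T)$.

For $\zeta\in[-\theta,0]$, let $S_\zeta$ be the hyperplane of vectors $(z_1,\zeta z_1,\xi)$. On it,
$$z^*Jz=2\zeta|z_1|^2+\|\xi\|^2.$$
Let $T_\zeta:S_\zeta\to S_\zeta$ be $T$ followed by the projection onto $S_\zeta$ along $u$. We will find a neutral eigenvector of some $T_\zeta$.

First, $T_{-\theta}$ has a nonpositive eigenvector. Indeed, $V\subseteq S_{-\theta}$, and (3.5) shows that $V$ is invariant under $T_{-\theta}$. More precisely, for $v\in V$ with first coordinate $v_1$,
$$T_{-\theta}v=Tv+\big((e+\theta u)^*Av\big)u=Tv+\kappa v_1u.$$
So $\operatorname{im}(v^*JT_{-\theta}v)=(\operatorname{im}\kappa)|v_1|^2$ does not change sign on $V$. For real $\tau$ of a suitable sign, $\exp(\mathrm i\tau T_{-\theta})$ therefore maps the nonpositive vectors of $V$ to nonpositive vectors.

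The lines spanned by these vectors are parametrized by the closed ball $\{\xi\in V_1:\|\xi\|^2\le2\theta\}$. By Brouwer's theorem, one of the lines is fixed. For small $\tau\neq0$, the operator $T_{-\theta}$ is a polynomial in $\exp(\mathrm i\tau T_{-\theta})$. So the fixed line consists of eigenvectors of $T_{-\theta}$.

By compactness, there is a largest $\zeta\in[-\theta,0]$ for which $T_\zeta$ has a nonpositive eigenvector $z$. Let $\mu$ be its eigenvalue. If $z$ is neutral, we are done. If $z$ is negative, then $\zeta<0$, and there are two cases.

- If the eigenspace of $\mu$ is a line, let $\zeta'\downarrow\zeta$ and take eigenvalues of $T_{\zeta'}$ tending to $\mu$. Their eigenvectors converge in direction to $z$, so they are eventually negative. This contradicts the choice of $\zeta$.
- Otherwise the eigenspace contains a nonzero vector with first coordinate zero, which is positive. It then also contains a nonzero neutral vector.

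So $T_\zeta$ has a neutral eigenvector, with eigenvalue $\mu$. Its first coordinate cannot vanish, and we normalize it as
$$z=(1,\zeta,\xi),\qquad \|\xi\|^2=-2\zeta\le2\theta .$$
Since $(T-\mu I)z\in\mathbb Cu$, only the first coordinate of $\mathcal R(\mu)z$ can be nonzero. The vanishing of the second coordinate gives
$$\mu=-\bar\beta-\gamma\zeta-h^*\xi=-\bar\beta+O(\theta^{1/2}).$$
By (3.4) and (3.5), the first coordinate is
$$\omega+(\beta+\mu)\zeta+g^*\xi=O(\varepsilon+\theta^{3/2}).$$
As $\|z-e\|\lesssim\theta^{1/2}$, inequality (3.6) gives (3.8).

*Step 4: conclusion.* If $\|y\|\le\varepsilon^{3/5}$, use (3.7). If $\|y\|>\varepsilon^{2/5}$, then $\theta\lesssim\varepsilon^{3/5}$ by (3.3), and we use (3.7) again. In the remaining range, $\theta\lesssim\varepsilon^{2/5}$ and $\|y\|\le\varepsilon^{2/5}$, so (3.8) gives $\varepsilon^H\lesssim\varepsilon^{3/5}$. ∎

## 4. The case of pencils with rank exactly $r$

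Our first main result follows by combining the results of Section 3.

**Theorem 4.1** (Local exponents). *Let $\mathcal H_0$ be a Hermitian $n\times n$ pencil of rank $r$, with $1\le r<n$, and let $m=m(\mathcal H_0)$. Then*
$$\alpha(\mathcal H_0)\le\frac m{2m-1}.$$
*If $m\le3$, the exponent $m/(2m-1)$ is admissible at $\mathcal H_0$. Consequently:*

(i) *$\alpha(\mathcal H_0)=1$ if and only if $m=1$;*

(ii) *$\alpha(\mathcal H_0)=2/3$ if and only if $m=2$;*

(iii) *$\alpha(\mathcal H_0)=3/5$ if and only if $m=3$;*

(iv) *$\alpha(\mathcal H_0)\le4/7$ in all other cases.*

*Proof.* The upper bound is trivial for $m=1$. Let $m\ge2$ and let $\alpha$ be admissible at $\mathcal H_0$. By Lemma 3.3(a), it is also admissible at a pencil of rank $r$ in which some real eigenvalue has the single block $\pm\mathcal J_m(a)$. Lemma 3.2(a) and Proposition 3.4 give $\alpha\le m/(2m-1)$.

Now let $m\le3$, and rotate so that $\infty$ is not an eigenvalue. For each $j$, either $\mathcal R_j^0$ or $-\mathcal R_j^0$ falls under case (a), (b) or (c) of Proposition 3.5, according as $m_{a_j}$ is $1$, $2$ or $3$. Changing the sign of $\mathcal R$ affects neither $\varepsilon$ nor $\varepsilon^H$. By Lemma 3.2(a), the exponent $m/(2m-1)$ is admissible.

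Claims (i)–(iv) follow because $m/(2m-1)$ is strictly decreasing. ∎

The exponent depends on the signs, and not only on the Kronecker form. For example, with $n=4$ and $r=3$, the pencils $\operatorname{diag}(\lambda,\lambda,\lambda,0)$ and $\operatorname{diag}(\lambda,\lambda,-\lambda,0)$ are strictly equivalent. Their exponents are $1$ and $3/5$.

## 5. The case of pencils with rank at most $r$

Our second main result locates all pencils near which the two distances are comparable.

**Theorem 5.1** (Comparable distances). *Let $2\le r<n$ and $\mathcal H_0\in\mathrm{PENCIL}^H(r)$. The following are equivalent.*

(i) *There is a constant $C$ such that $\delta_r^H(\mathcal H)\le C\,\delta_r(\mathcal H)$ for all Hermitian $\mathcal H$ near $\mathcal H_0$.*

(ii) *All generic bundles whose closures contain $\mathcal H_0$ have the same dimension. That is, $\mathcal H_0$ lies in exactly one of the sets $\mathfrak K_d$.*

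(iii) *$\mathcal H_0$ has rank $r$ and all its eigenvalues in $\mathbb R\cup\{\infty\}$ are definite.*

*If these conditions fail, then $\alpha(\mathcal H_0)\le2/3$.*

*Proof.* Assume (iii). Then (i) holds by Theorem 4.1. By Theorem 2.2(a), $\mathcal H_0$ lies in some $\mathfrak K_d$. For any such $d$, it is a limit of Hermitian pencils of rank $r$ with exactly $r-2d$ real eigenvalues. By Lemma 3.2(b), applied after a rotation, this determines $d$. So (ii) holds.

Now assume that (iii) fails. By Lemma 3.3, $\mathcal H_0$ is a limit of pencils of rank $r$, each congruent to a pencil
$$\mathcal G=\sigma\mathcal J_m(a)\oplus\mathcal G',$$
where $m\ge2$ and $a\in\mathbb R$ is not an eigenvalue of $\mathcal G'$. By Theorem 4.1, no exponent above $2/3$ is admissible at $\mathcal G$. Hence none is admissible at $\mathcal H_0$, and (i) fails.

It remains to show that (ii) fails. The sets $\mathfrak K_d$ are closed, invariant under congruence, and finite in number. So it suffices to show that each $\mathcal G$ lies in two of them.

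The pencil $\mathcal G'$ has size $n-m$ and rank $r-m$. By Theorem 2.2(a), it is a limit of pencils $\mathcal K'$ in one generic bundle $\mathcal B^H(\mathcal K_{c,d})$ of that size and rank. If $r=m$, take $\mathcal K'=0$ and $d=0$. Thus $\mathcal G$ is a limit of pencils $\sigma\mathcal R_t\oplus\mathcal K'$, with $\mathcal R_t$ as in (3.1) and $t$ of either prescribed sign. We can arrange that all their eigenvalues are distinct.

For $t>0$, these pencils lie in $\mathfrak K_d$. For $t<0$, they have $\lfloor m/2\rfloor$ non-real pairs. Apply Theorem 2.2(c) to each pair in turn, always with a smallest block $\mathcal M_e$. This shows that they lie in $\mathfrak K_{d+\lfloor m/2\rfloor}$. Hence $\mathcal G\in\mathfrak K_d\cap\mathfrak K_{d+\lfloor m/2\rfloor}$. ∎

For the two smallest ranks there are global bounds. Together with Theorem 5.1, they determine the exponent at every point.

**Proposition 5.2.** *Every Hermitian $n\times n$ pencil $\mathcal H$ satisfies*
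$$\delta_1^H(\mathcal H)\le\sqrt2\,\delta_1(\mathcal H)\qquad\text{and, for }n\ge3,\qquad \delta_2^H(\mathcal H)\le C\,\|\mathcal H\|^{1/3}\delta_2(\mathcal H)^{2/3},$$
*where $C$ depends at most on $n$.*

*Proof.* Let $\|\mathcal H\|=1$ and $r\le2$. Let $\mathcal P$ be a nearest pencil of rank at most $r$, at distance $\varepsilon\le1$.

Suppose that $\mathcal P$ or $\mathcal P^*$ has a constant null space of dimension $n-r$. Setting the corresponding rows and columns of $\mathcal H$ to zero, in an orthonormal basis, gives $\delta_r^H\le\sqrt2\,\varepsilon$.

By the Kronecker form, the only other possibility is that $r=2$ and $\mathcal P$ is strictly equivalent to $\mathcal L_1\oplus\mathcal L_1^\top\oplus0$. Then $W^*\mathcal PV=0$ for two hyperplanes $V$ and $W$. A Hermitian pencil whose compression to a hyperplane vanishes has rank at most $2$. So $\delta_2^H\le\varepsilon$ if $V=W$.

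Otherwise let $V_0=V\cap W$. There are orthonormal vectors $e,u\perp V_0$ and a number $\theta\in(0,1]$ such that
$$V=V_0\oplus\mathbb C(e-\theta u),\qquad W=V_0\oplus\mathbb C(e+\theta u).$$
From $W^*\mathcal HV=O(\varepsilon)$ we obtain, as in (3.4),
$$V_0^*\mathcal HV_0=O(\varepsilon),\quad V_0^*\mathcal He=O(\varepsilon),\quad V_0^*\mathcal Hu=O(\varepsilon/\theta),\quad e^*\mathcal He=O(\varepsilon+\theta^2).$$
Set to zero either the rows and columns of $V_0$, or the compression to $V_0\oplus\mathbb Ce$. This gives $\delta_2^H\lesssim\min\{\varepsilon/\theta,\ \varepsilon+\theta^2\}\lesssim\varepsilon^{2/3}$. ∎

**Remark 5.3** (Related structures). The maps sending $(A,B)$ to $(\mathrm iA,\mathrm iB)$, to $(A,\mathrm iB)$ and to $(A+\mathrm iB,A-\mathrm iB)/\sqrt2$ preserve norm and rank. They carry the Hermitian pencils onto the skew-Hermitian, $*$-even and $*$-palindromic pencils, respectively. So all the results above transfer to these structures.

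## 6. Illustration of the theoretical results

**Example 1.** The two distances already separate for $n=3$ and $r=2$. For small $\tau>0$, let
$$\mathcal H_\tau=\begin{bmatrix}1&\lambda&\tau^2\\ \lambda&\tau^2&0\\ \tau^2&0&0\end{bmatrix},\qquad \mathcal P_\tau=\begin{bmatrix}1&\lambda&\tau^2\\ \lambda&\tau^2&-\tau^3\\ \tau^2&\tau^3&0\end{bmatrix}.$$
Since $\det\mathcal P_\tau\equiv0$, we have $\delta_2(\mathcal H_\tau)\le\sqrt2\,\tau^3$. The leading $2\times2$ block keeps two distinct real eigenvalues under Hermitian perturbations of size $c\tau^2$, for small $c$. So Lemma 3.1 and the formulas in Step 3 of Lemma 3.2 give $\delta_2^H(\mathcal H_\tau)\asymp\tau^2$. The limit $\mathcal J_2(0)\oplus\mathcal M_0$ lies in $\mathfrak K_0\cap\mathfrak K_1$.

**Example 2.** At a pencil of rank less than $r$, a full square root can be lost. Let $n=6$ and $r=5$, and for small $t>0$ let
$$\mathcal H_t=A_t+\lambda B_t=\begin{bmatrix}4t\lambda&0&0&\lambda&0&0\\0&-5t\lambda&0&1&\lambda&0\\0&0&t\lambda&0&1&0\\ \lambda&1&0&0&0&t\\0&\lambda&1&0&0&0\\0&0&0&t&0&0\end{bmatrix}.$$
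Adding $4t^2$ to the entry $(1,6)$ makes the first and last columns proportional. So $\delta_5(\mathcal H_t)\le4t^2$.

Suppose that a singular Hermitian pencil $\mathcal H'$ lies at distance $\eta\le ct$ from $\mathcal H_t$. The leading $5\times5$ block of $\mathcal H_t$ has determinant $\pm t\lambda(\lambda^2-1)(\lambda^2-4)$. For small $c$, the leading block of $\mathcal H'$ therefore has five distinct finite real eigenvalues.

Make the border of $\mathcal H'$ constant by block elimination. The Schur complement vanishes, so the corner entry is zero, and by Lemma 3.1 so is the border. Hence $\mathcal H'$ has a constant unit null vector $v$, and
$$\|A_tv\|^2+\|B_tv\|^2\le\eta^2.$$
The entries of $A_tv$ and $B_tv$ include $v_1,\dots,v_5$ and $v_2+tv_6$. So $|v_i|\le ct$ for $i\le5$, and $|v_6|\le2c$. For small $c$ this contradicts $\|v\|=1$.

Thus $\delta_5^H(\mathcal H_t)\ge ct$ for a constant $c>0$. Letting $t\to0$ gives $\alpha(\mathcal M_2\oplus\mathcal M_0)\le1/2$.

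## 7. Conclusions

For $2\le r<n$, the Hermitian and unstructured distances to rank at most $r$ are locally comparable exactly away from the overlaps of generic bundle closures of different dimensions. On these overlaps the exponent drops to $2/3$ or less. At pencils of rank $r$, the sign characteristic gives the bound $m/(2m-1)$, which is exact for $m\le3$. We do not know whether it is exact for $m\ge4$.
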